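\documentclass[12pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{float,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Geometric water rights and efficient trade in international rivers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which rules for adjudicating water rights let privately informed countries trade their way to an efficient allocation, voluntarily and without subsidies. The river is a tree, utility is quasilinear, and benefits are independent across countries. With constant marginal values, for all value distributions there is a geometric rule that permits efficient trade at every profile of inflows. Under it, the portion of the flow a country retains is the probability that it values water more than everyone downstream. With concave benefits and a given distribution of inflows, realized after countries sign, a lottery over upstream invariant rules permits efficient trade. If inflows are independent, these rules also satisfy partial-implementation invariance. Finally, with constant and identically distributed marginal values, we characterize the geometric rules that work for every distribution. A common portion does so on all rivers if and only if it lies between $1/4$ and $1-\exp(-1)\approx 0.632$.
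\end{abstract}

\newpage

\section{Introduction}

A common prescription for a scarce natural resource is to define rights over it and let their holders trade. For international rivers, it suggests a division of labor. A court or a treaty assigns rights using what can be verified, namely geography and inflows. Countries then exchange water for money, according to benefits that only they know. If bargaining were frictionless, the second stage would be efficient no matter what was decided in the first \citep{Coase1960}, and rights could be chosen on grounds of fairness alone.

Private information breaks this separation. With two countries, Absolute Territorial Sovereignty makes the upstream country a pure seller, and Unlimited Territorial Integrity makes it a pure buyer. In both cases, the theorem of \citet{MS1983} rules out efficient trade without an outside subsidy. Thus, an appealing principle of adjudication may itself prevent an efficient use of the river.

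\citet{MMT2026} formalize the intermediate principle of Limited Territorial Sovereignty by means of \emph{geometric rules}. Under such a rule, each country keeps a fixed portion of the water available on its territory and lets the rest go. They show that, on a line, these are the only rules satisfying \emph{scale invariance}, \emph{upstream invariance} and \emph{partial-implementation invariance}. They regard their rules as the first stage of the process described above, and leave the second stage unmodeled.

The aim of this paper is to find out whether the second stage can succeed from rights assigned in this way. We say that a rule \emph{permits efficient trade} if some efficient, Bayesian incentive compatible and budget-balanced mechanism gives every type of every country at least the expected benefit of its rights. Throughout, the river is a tree, utility is quasilinear, and benefit functions are independent across countries.

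The most general possibility result we know of is due to \citet{SW2011}. They show that efficient trade is possible from a status quo distributed like the efficient allocation or, with linear benefits, equal to its expectation. That status quo is designed for the basin as a whole, and it does not respect the axioms. It can violate partial-implementation invariance even with linear benefits, so that rights have to be reopened once an upstream country has been served. With concave benefits, it can also make upstream rights depend on downstream inflows. The axioms, in contrast, force the award of a country to depend only on the flow available to it. We show that rights of this local kind suffice, in three steps.

First, suppose that marginal values are constant, with arbitrary and possibly different distributions. Then one geometric rule permits efficient trade at all profiles of inflows (Theorem~\ref{thm:linear}). The portion of each country is the probability that its value exceeds all values downstream.

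Second, suppose that the whole concave benefit function of each country is private information, and that inflows are drawn from a known distribution after countries decide to participate. Then a lottery over upstream invariant rules permits efficient trade. If inflows are independent, all those rules satisfy partial-implementation invariance too (Theorem~\ref{thm:concave}). In general, neither the lottery nor its dependence on the distribution of inflows can be avoided.

Third, suppose that the adjudicator only knows that marginal values are constant and identically distributed. A geometric rule permits efficient trade for all such distributions and all inflows exactly when any $k$ of the $m$ countries that an inflow can reach hold at least the fraction $(k/m)^m$ of it (Theorem~\ref{thm:free}). For a common portion $\gamma$, and a river whose longest course has $L$ countries, this reduces to
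\[
\frac14\le\gamma\le 1-\Big(1-\frac1L\Big)^L
\]
(Theorem~\ref{thm:window}). In this setting, efficiency puts exact limits on territorial sovereignty. For instance, keeping one half of the flow works on every river, however long.

Section 2 sets up the model and Section 3 states the results. Section 4 illustrates them with the Nile River. Section 5 relates them to earlier work. Proofs are in the Appendix.

\section{The model}

A set of \textbf{agents} $N=\{1,\dots,n\}$, $n\ge2$, is located on a \textbf{river}. Agent $n$ is the mouth. Water leaving any other agent $i$ flows to a unique successor $\sigma(i)>i$. The river is a \textbf{line} if $\sigma(i)=i+1$ for all $i<n$. Let $D(i)$ be the set of agents on the path from $i$ to $n$, and let $U(i)=\{k:i\in D(k)\}$. Both sets contain $i$. Let $m_i=|D(i)|$. For $x\in\mathbb R^n$ and $S\subseteq N$, we write $x(S)=\sum_{i\in S}x_i$.

Given a \textbf{profile of inflows} $e\in\mathbb R^n_+$, an \textbf{allocation} is a vector $x\in\mathbb R^n_+$ such that $x(U(i))\le e(U(i))$ for each $i$, with equality for $i=n$. The \textbf{flow available} to $i$ is then
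\[
s_i=e(U(i))-x(U(i)\setminus\{i\}),
\]
and $i$ \textbf{releases} $s_i-x_i$. We denote by $\one_j$ the profile with a unit inflow at $j$ and no other inflow.

\subsection{Rules}

A \textbf{rule} $R$ selects an allocation $R(e)$ for each $e$. A \textbf{random rule} is a lottery over rules, drawn independently of everything else.

\textbf{Sequential rules}. Each agent $i$ has a \emph{retention function} $\varphi_i$, with $0\le\varphi_i(s)\le s$ and $\varphi_n(s)=s$. Awards are computed from upstream to downstream as $R_i(e)=\varphi_i(s_i)$.

\textbf{Geometric rules}, $R^\alpha$. These are the sequential rules with $\varphi_i(s)=\alpha_is$, where $\alpha\in[0,1]^{n-1}\times\{1\}$.

The \textbf{single-parameter} geometric rule $R^\gamma$ has $\alpha_i=\gamma$ for all $i<n$. It is the \textbf{no-transfer rule} if $\gamma=1$ and the \textbf{full-transfer rule} if $\gamma=0$. The \textbf{serial rule} has $\alpha_i=1/m_i$, and divides each inflow $e_j$ equally within $D(j)$.

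\subsection{Axioms}

We state the three main axioms of \citet{MMT2026} for trees.

\textbf{Scale invariance}. $R(\rho e)=\rho R(e)$ for all $e$ and all $\rho\ge0$.

\textbf{Upstream invariance}. For each $i$, $R_i(e)$ depends only on $e_{U(i)}$.

\textbf{Partial-implementation invariance}. Given $e$ and $i$, obtain $e'$ by setting the inflows strictly upstream of $i$ to zero and replacing $e_i$ with the flow available to $i$ under $R(e)$. Then $R_k(e')=R_k(e)$ for each $k$ not strictly upstream of $i$.

Sequential rules satisfy the last two axioms. Conversely, those two axioms give $R_i(e)=R_i(s_i\one_i)$, so they characterize the sequential rules. Adding scale invariance yields the geometric rules. For lines, see Lemma 1 and Theorem 1 in \citet{MMT2026}.

\subsection{Trade}

Agent $i$ obtains utility $b_i(x_i)+\mu_i$ from water $x_i$ and money $\mu_i$. The \textbf{benefit function} $b_i$ is its privately known type. We consider two domains of types.

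The \textbf{concave domain} consists of all continuous, concave and nondecreasing functions $b:\mathbb R_+\to\mathbb R_+$ with $b(0)=0$, with the topology of locally uniform convergence. The \textbf{linear domain} consists of the functions $x\mapsto vx$ with $v\in[0,1]$. There, we identify $b_i$ with the \textbf{value} $v_i$ and denote its distribution function by $F_i$.

An \textbf{environment} consists of a domain and a commonly known distribution of $(e,b)$, such that $e,b_1,\dots,b_n$ are independent and each $e_i$ and $b_i(1)$ has finite mean. The coordinates of $e$ may be correlated. Each agent learns its type, decides whether to participate, and makes a report. Inflows and lotteries are realized afterwards. An agent that stays out consumes its award. Commonly known inflows are the case in which $e$ is constant.

A \textbf{mechanism} assigns to inflows and reports an allocation $x(e,b)$ for $e$ and transfers $\mu(e,b)\in\mathbb R^n$. Rules and mechanisms are measurable, and transfers are integrable, both ex ante and given any one report. A possibly random rule $R$ \textbf{permits efficient trade} if some mechanism has the following four properties.

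\textbf{Efficiency}. For all $(e,b)$, $x(e,b)$ maximizes $\sum_ib_i(x_i)$ among the allocations for $e$.

\textbf{Budget balance}. For all $(e,b)$, $\sum_i\mu_i(e,b)=0$.

\textbf{Incentive compatibility}. For each agent and each type in the domain, a truthful report maximizes expected utility when the others are truthful.

\textbf{Participation}. For each agent $i$ and each type $t_i$ in the domain, expected utility under truthful reports is at least $\E[t_i(R_i(e))]$.

When inflows are constant and equal to $e$, we say that $R$ permits efficient trade \textbf{at $e$}. The mechanism may depend on the environment.

\section{The results}

\subsection{The main possibility results}

Our first result says that, on the linear domain, the three axioms are always compatible with efficient trade. For $i<n$, let $G_i=\prod_{k\in D(i)\setminus\{i\}}F_k$ be the distribution function of the highest value strictly downstream of $i$.

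\begin{theorem}\label{thm:linear}
Consider the linear domain, with arbitrary distributions $F_1,\dots,F_n$. The geometric rule with portions
\begin{equation}\label{eq:record}
\alpha_i=\PP\Big(v_i>\max_{k\in D(i)\setminus\{i\}}v_k\Big),\qquad i<n,
\end{equation}
permits efficient trade at every profile of inflows. More generally, so does each geometric rule such that, for all $i<n$ and $p\in[0,1]$,
\begin{equation}\label{eq:interval}
(1-F_i(p))\,G_i(p)\le\alpha_i\le1-F_i(p)\,(1-G_i(p)).
\end{equation}
\end{theorem}

The portion in \eqref{eq:record} depends neither on inflows nor on any agent outside $D(i)$. Hence a treaty can be extended to new countries further upstream without revising the portions of its signatories.

The theorem also gives a meaning to the parameters. Suppose that $F_i=F^{\lambda_i}$ for a continuous $F$, as when the value of country $i$ is the highest among those of $\lambda_i$ independent users. Then \eqref{eq:record} gives $\alpha_i=\lambda_i/\lambda(D(i))$, and equal weights give the serial rule. In this special case the rule coincides with the expected efficient allocation. In general it does not.

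\begin{example}\label{ex}
On a line with three agents, let $v_1=\frac34$ and $v_2=\frac12$ with certainty, and let $v_3$ be $0$ or $1$ with equal probability. The expected efficient allocation of $(1,0,0)$ is $(\frac12,0,\frac12)$. After agent 1 is served, the profile is $(0,\frac12,0)$, whose expected efficient allocation is $(0,\frac14,\frac14)$. Thus, partial-implementation invariance fails. The rule \eqref{eq:record} awards $(\frac12,\frac14,\frac14)$ at $(1,0,0)$. Agent 2 holds a quarter of the rights, although it consumes water with probability zero after trade.
\end{example}

We now turn to concave benefits, the usual assumption in river sharing. Types are then infinite-dimensional, and inflows can no longer be treated one at a time.

For $i<n$, let $H_i(y)$ be the largest total benefit of the agents in $N\setminus U(i)$ when they have their own inflows and $i$ releases $y$. Define the \textbf{efficient retention}
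\[
\psi_i(s;e,b)=\min\ \operatorname*{arg\,max}_{0\le \xi\le s}\ \big\{b_i(\xi)+H_i(s-\xi)\big\}.
\]

\textbf{Resampling rule}. Independently for each $i<n$, draw a fictitious pair $(e^i,b^i)$ from the conditional distribution of $(e,b)$ given the actual inflows $e_{U(i)}$. From upstream to downstream, award agent $i$ the amount $\psi_i(s_i;e^i,b^i)$, where $s_i$ is the flow actually available to it. The mouth keeps the rest.

The rule uses no reports, and each agent's award is based on a different fictitious basin. On the linear domain, agent $i$ keeps the whole flow with probability \eqref{eq:record} and nothing otherwise. The expected awards are then those of the geometric rule \eqref{eq:record}.

\begin{theorem}\label{thm:concave}
In every environment on the concave domain, the resampling rule permits efficient trade, and it is a lottery over upstream invariant rules. Moreover:
\begin{itemize}
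\item[(i)] If $e_1,\dots,e_n$ are independent, it is a lottery over sequential rules, with independent retention functions. Thus, each realization also satisfies partial-implementation invariance.
\item[(ii)] If, in addition, the river is a line, then for each $i<n$ and each $s\ge0$, the same random retention functions permit efficient trade among agents $i,\dots,n$ when the flow available to $i$ is known to be $s$.
\end{itemize}
\end{theorem}

By (ii), whatever the upstream agents have taken, the remaining ones can still reach an efficient agreement without a new adjudication. If benefits accrue additively over time, the lottery can be read as a rotation schedule.

\subsection{Unknown distributions}

The previous rules depend on distributions that an adjudicator may be unable to verify. We call a rule \textbf{robust} if, on the linear domain, it permits efficient trade at every profile of inflows whenever $F_1=\dots=F_n$. The next two results are unchanged if this is only required of distributions with a positive density on $[0,1]$.

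\begin{theorem}\label{thm:free}
A geometric rule $R^\alpha$ is robust if and only if, for each $j\in N$ and each $S\subseteq D(j)$,
\begin{equation}\label{eq:core}
\sum_{i\in S}R^\alpha_i(\one_j)\ge\Big(\frac{|S|}{m_j}\Big)^{m_j}.
\end{equation}
\end{theorem}

The serial rule clearly satisfies \eqref{eq:core}. Single-parameter rules are far from equal division on a long river, as distant agents get exponentially small shares of an inflow. Nevertheless, many of them are robust.

\begin{theorem}\label{thm:window}
Let $L=\max_jm_j$. The single-parameter geometric rule $R^\gamma$ is robust if and only if
\[
\frac14\le\gamma\le1-\Big(1-\frac1L\Big)^L.
\]
Consequently, it is robust on all rivers if and only if $\frac14\le\gamma\le1-\exp(-1)$.
\end{theorem}

\subsection{The limits of the results}

\citet{MMT2024} characterize another family of rules on a line, using \textbf{downstream impartiality} in place of partial-implementation invariance. This axiom says that, when one inflow rises, any two agents strictly downstream with equal inflows see the same change in their awards. The first item below shows that Theorem~\ref{thm:linear} has no counterpart for this axiom. The next two concern the form of Theorem~\ref{thm:concave}. The last one shows that the tree structure matters.

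\begin{proposition}\label{prop}
The following statements hold.
\begin{itemize}
\item[(a)] On a line with three agents and the linear domain, there are distributions with positive densities for which no rule satisfying downstream impartiality permits efficient trade at $(1,0,0)$.
\item[(b)] With two agents whose types have full support on the concave domain, no deterministic rule permits efficient trade at $(1,0)$.
\item[(c)] With two agents, there are distributions with full support on the concave domain for which no lottery over upstream invariant rules permits efficient trade at both $(1,0)$ and $(1,1)$.
\item[(d)] Suppose that channels may split and rejoin, that water can be routed freely at a split, and that geometric rules divide releases there in fixed proportions. On the linear domain, there are a network and distributions with positive densities for which no geometric rule permits efficient trade at every profile of inflows.
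\end{itemize}
\end{proposition}

\section{Application. The Nile River.}

We take the six-country description of the Nile and the inflows in \citet{MMT2026}. The longest course runs through Tanzania, Uganda, South Sudan, Sudan and Egypt, and Ethiopia releases its water to Sudan. Thus $L=5$, and $R^\gamma$ is robust exactly when $0.25\le\gamma\le0.67232$. Among the five single-parameter rules those authors tabulate, $\gamma=\frac14$ and $\gamma=\frac12$ are robust, whereas $\gamma=0$, $\gamma=\frac34$ and $\gamma=1$ are not. Table~\ref{tab} gives the rights at both ends of the interval and under the serial rule.

\begin{table}[H]
\centering
\begin{tabular}{lrrrrr}
\toprule
Country & $m_i$ & $e_i$ & $\gamma=0.25$ & $\gamma=0.67232$ & Serial\\
\midrule
Tanzania & 5 & 16.8 & 4.20 & 11.29 & 3.36\\
Uganda & 4 & 16.2 & 7.20 & 14.59 & 7.41\\
South Sudan & 3 & 17.6 & 9.80 & 16.61 & 13.28\\
Ethiopia & 3 & 52.6 & 13.15 & 35.36 & 17.53\\
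Sudan & 2 & 0.7 & 17.39 & 17.50 & 31.16\\
Egypt & 1 & 0 & 52.16 & 8.53 & 31.16\\
\bottomrule
\end{tabular}
\caption{Rights under three robust geometric rules (km$^3$/year).\label{tab}}
\end{table}

The geometric rule that \citet{MMT2026} fit to current withdrawals gives South Sudan a portion of about $0.01$. Condition \eqref{eq:core} requires at least $1/27$, so that rule is not robust. This is a statement about the rule across all inflows, and it does not imply that efficient trade is impossible at the current ones. Identically distributed linear values are also just a benchmark for the Nile. Known asymmetries would call for the portions in \eqref{eq:record}.

\section{Discussion}

The river sharing literature that follows \citet{AS2002} mostly divides the welfare from an efficient allocation when benefit functions are known \citep[e.g.,][]{AE2008,BLM2012}. \citet{GHK2019} implement efficient consumption through bargaining games, and \citet{AGW2012} show that coalition formation can prevent a complete water market from emerging. \citet{MMT2024,MMT2026} dispense with benefit functions and study rights alone. The axioms and the geometric and serial rules are theirs. We have linked the two approaches by treating benefit functions as private information.

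The idea that shared ownership can overcome the impossibility of \citet{MS1983} is due to \citet{CGK1987}. For one asset and a given common distribution, they characterize the shares from which efficient trade is possible, and show that equal shares always qualify. The robustness of the serial rule follows from this. Theorem~\ref{thm:free} amounts to intersecting their sets of shares over all distributions. Asymmetric partnerships are studied by \citet{Schweizer2006}, \citet{FS2012} and \citet{LW2019}, among others.

The closest work is \citet{SW2011}. Their theorem provides a suitable status quo for any single profile of inflows, where the axioms have no bite. Our problem is to find a status quo that also respects the restrictions that the axioms impose across profiles. The resampling rule borrows their idea of drawing fictitious types, but it draws them anew at each location. This changes even the expected awards (Example~\ref{ex}), so their argument, which matches the distribution of the efficient allocation, does not apply. Instead, we decompose welfare price by price. At each price, serving demands greedily from upstream is optimal. We then replace greedy behavior with the rule one agent at a time, starting from the mouth, and bound the effect of each replacement.

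The decomposition by prices is familiar from separable optimization over polymatroids \citep[e.g.,][]{Fujishige2005}, and \citet{LHB2026} use one to bound the worst-case deficits of efficient markets. Replacing one coordinate at a time is Lindeberg's classical device. The proof of Proposition~\ref{prop}(b) uses the opt-out types of \citet{SW2016}. \citet{Yenmez2026} studies self-financing trade in buyer--seller networks, under dominant strategies and ex post participation.

Our results assume that rights are enforced, that money can be transferred freely, and that participation is decided individually on the basis of expected utility. They do not address deviations by coalitions, or withdrawal from an agreement after inflows are realized.

\section{Appendix. Proofs of the results}

We begin with four lemmas. Let $W(e,b)$ be the largest total benefit among the allocations for $e$. Given a possibly random rule $R$ and a profile $t=(t_1,\dots,t_n)$ of types, let
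\[
\overline W=\E[W(e,b)],\qquad w_i(t_i)=\E[W(e,t_i,b_{-i})],\qquad u_i(t_i)=\E[t_i(R_i(e))].
\]
These are finite, as $b_i(x)\le b_i(1)(1+x)$. Define the \emph{slack}
\[
\Delta(t)=\sum_{i\in N}\big(w_i(t_i)-u_i(t_i)\big)-(n-1)\overline W.
\]
The first lemma is standard \citep[see][]{MM1994,Williams1999}. It combines the transfers of \citet{AGV1979} with payoff equivalence on convex domains \citep{Holmstrom1979}. We prove it for completeness.

\begin{lemma}\label{lem:slack}
On either domain, $R$ permits efficient trade if and only if $\Delta(t)\ge0$ for every profile $t$ of types in the domain.
\end{lemma}

\begin{proof}
Suppose that $\Delta\ge0$. As $R(e)$ is an allocation, $c_i=\inf_{t_i}(w_i(t_i)-u_i(t_i))$ is nonnegative, and $\sum_ic_i\ge(n-1)\overline W$. Choose $\kappa_i\le c_i$ with $\sum_i\kappa_i=(n-1)\overline W$. Let $x$ be a measurable selection of efficient allocations, and let
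\[
\zeta_i(t_i)=\E\Big[\sum_{k\ne i}b_k\big(x_k(e,t_i,b_{-i})\big)\Big],\qquad \bar\zeta_i=\E[\zeta_i(b_i)].
\]
Then $\sum_i\bar\zeta_i=(n-1)\overline W$, so the transfers
\[
\mu_i(b)=\zeta_i(b_i)-\kappa_i-\frac1{n-1}\sum_{k\ne i}\big(\zeta_k(b_k)-\bar\zeta_k\big)
\]
add up to zero. Whatever type $t_i$ reports, its expected utility is the resulting expected total benefit minus $\kappa_i$. A truthful report maximizes this, and yields $w_i(t_i)-\kappa_i\ge u_i(t_i)$.

Conversely, take a mechanism with the four properties, and let $V_i(t_i)$ be the expected utility of type $t_i$. Given two types $t^0,t^1$ of agent $i$, let $t^\lambda=(1-\lambda)t^0+\lambda t^1$ and
\[
h(\lambda)=\E\big[(t^1-t^0)\big(x_i(e,t^\lambda,b_{-i})\big)\big],\qquad\lambda\in[0,1].
\]
By incentive compatibility, $V_i(t^{\lambda'})\ge V_i(t^\lambda)+(\lambda'-\lambda)h(\lambda)$ for all $\lambda,\lambda'$. By efficiency, the same holds for $w_i$. Hence $h$ is nondecreasing and $V_i(t^1)-V_i(t^0)=\int_0^1h=w_i(t^1)-w_i(t^0)$. So $V_i=w_i-\kappa_i$ for a constant $\kappa_i$. Budget balance gives $\sum_i\E[V_i(b_i)]=\overline W$, that is, $\sum_i\kappa_i=(n-1)\overline W$. Participation gives $\kappa_i\le w_i(t_i)-u_i(t_i)$. Summing over $i$ yields $\Delta(t)\ge0$.
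\end{proof}

We now decompose welfare by prices. The \emph{demand} of $b_i$ at price $p>0$ is
\[
d_i(p)=\inf\{x\ge0:\partial_+b_i(x)\le p\}\in[0,\infty],
\]
where $\partial_+$ and $\partial_-$ denote one-sided derivatives. As $\partial_+b_i(x)>p$ if and only if $x<d_i(p)$,
\begin{equation}\label{eq:layer}
b_i(x)=\int_0^\infty\min\{x,d_i(p)\}\,dp.
\end{equation}
For $d\in[0,\infty]^n$, the \emph{score} of an allocation $x$ is $\sum_i\min\{x_i,d_i\}$. Let $f(e,d)$ be the highest score among the allocations for $e$. The \emph{greedy allocation} gives $\min\{s_i,d_i\}$ to each $i<n$, and the rest to the mouth. Let $\hat s_i$ be the flow available to $i$ under it.

For $i<n$, delete the agents in $U(i)$ and their inflows, and let $x'$ be the greedy allocation of the remaining river. The \emph{residual demand} below $i$ is
\[
a_i=\sum_{k\in D(i)\setminus\{i\}}(d_k-x'_k)^+\in[0,\infty].
\]
It depends only on inflows and demands outside $U(i)$. We write $a_i(p)$ when $d=d(p)$.

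\begin{lemma}\label{lem:levels}
Fix $e$ and $b$, and let $i<n$.
\begin{itemize}
\item[(a)] For each $d$, the greedy allocation attains $f(e,d)$. Each efficient allocation attains $f(e,d(p))$ for all $p>0$. Hence $W(e,b)=\int_0^\infty f(e,d(p))\,dp$.
\item[(b)] $f(e,d)=C_i+\min\{\hat s_i,d_i+a_i\}$, where $C_i$, $\hat s_i$ and $a_i$ do not depend on $d_i$.
\item[(c)] Both $\psi_i(s)=\psi_i(s;e,b)$ and $s-\psi_i(s)$ are nondecreasing in $s$.
\item[(d)] Let $p>0$ and $0\le z<s$. If $d_i(p)>z$ and $a_i(p)<s-z$, then $\psi_i(s)>z$. If $d_i(p)\le z$ and $a_i(p)\ge s-z$, then $\psi_i(s)\le z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Call $A\subseteq N$ a \emph{certificate} for an allocation $x$ if $A$ is a union of sets $U(k)$, $x(A)=e(A)$, $x_k\le d_k$ on $A$, and $x_k\ge d_k$ off $A$. Two sets $U(k)$ are nested or disjoint, so any allocation gives $A$ at most $e(A)$ and scores at most $e(A)+d(N\setminus A)$. An allocation with a certificate reaches this bound, and thus attains $f(e,d)$.

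For the greedy allocation, the union of the sets $U(k)$ with $x_k<d_k$ is a certificate, because such agents release nothing.

Let $x$ be efficient and $d=d(p)$. Draw an arc from each $k<n$ to $\sigma(k)$, and also the reverse arc if $k$ releases a positive amount. Let $A$ be the set of agents from which a directed path, possibly trivial, leads to some $l$ with $x_l<d_l$. Then $U(k)\subseteq A$ for all $k\in A$. No water is released from $A$ to its complement, so $x(A)=e(A)$. Clearly $x_k\ge d_k$ off $A$. If $x_k>d_k$ for some $k\in A$, a small amount of consumption can be shifted along the path from $k$ to $l$. This raises total benefit, since $\partial_-b_k(x_k)\le p<\partial_+b_l(x_l)$, a contradiction. So $A$ is a certificate. The formula for $W$ follows from \eqref{eq:layer}.

(b) Let $f_i(y)$ be the highest score in the river $N\setminus U(i)$ when $y$ is added to the inflow of $\sigma(i)$. Under the greedy allocation, the added water fills the unmet demands along $D(i)\setminus\{i\}$ one after another. By (a),
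\begin{equation}\label{eq:fi}
f_i(y)=f_i(0)+\min\{y,a_i\}.
\end{equation}
In the whole river, the greedy score is therefore the score strictly upstream of $i$, plus $f_i(0)$, plus
\[
\min\{\hat s_i,d_i\}+\min\{(\hat s_i-d_i)^+,a_i\}=\min\{\hat s_i,d_i+a_i\}.
\]

(c) By (a) and \eqref{eq:fi}, $H_i(y)=H_i(0)+\int_0^\infty\min\{y,a_i(p)\}\,dp$. So $H_i$, which is finite, is concave and continuous, and $\psi_i$ is well defined. For $0\le z<s$, concavity gives
\[
z<\psi_i(s)\iff\partial_+b_i(z)>\partial_-H_i(s-z).
\]
The inequality on the right is preserved when $s$ rises, so $\psi_i$ is nondecreasing. If it holds at $(z+\varepsilon,s+\varepsilon)$ with $\varepsilon>0$, it holds at $(z,s)$. Thus $\psi_i(s+\varepsilon)\le\psi_i(s)+\varepsilon$.

(d) Set the inflows strictly upstream of $i$ to zero and that of $i$ to $s$. Some efficient allocation for this profile gives $\xi=\psi_i(s)$ to agent $i$. Its score at $d=d(p)$ is at most $\min\{\xi,d_i\}+f_i(s-\xi)$. By (a) and (b), that score equals $f_i(0)+\min\{s,d_i+a_i\}$. Hence
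\begin{equation}\label{eq:opt}
\min\{\xi,d_i\}+\min\{s-\xi,a_i\}\ge\min\{s,d_i+a_i\}.
\end{equation}
If $\xi\le z<d_i$ and $a_i<s-z$, the left side is $\xi+a_i$. If $d_i\le z<\xi$ and $a_i\ge s-z$, it is $d_i+s-\xi$. In either case it is strictly below both $s$ and $d_i+a_i$, contradicting \eqref{eq:opt}.
\end{proof}

The next lemma bounds the effect of changing the behavior of one agent. Its key feature is that the bound does not depend on $g$, which will summarize what the rule does downstream.

\begin{lemma}\label{lem:exchange}
Fix $s\ge0$ and $\tau\in[0,\infty]$. Let $d$ and $a$ be independent random variables in $[0,\infty]$, and write $q(z)=\PP(d\le z)$ and $\pi(z)=\PP(a<s-z)$. Let $X$ be a random variable in $[0,s]$ such that
\begin{equation}\label{eq:sandwich}
(1-q(z))\,\pi(z)\le\PP(X>z)\le1-q(z)\,(1-\pi(z))\qquad\text{for all }z\in[0,s).
\end{equation}
Then, for each nondecreasing and $1$-Lipschitz $g:[0,s]\to\mathbb R$,
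\begin{multline*}
\E\big[\min\{X,\tau\}+g(s-X)\big]-\E\big[\min\{s,d\}+g((s-d)^+)\big]\\
\le\E\big[\min\{s,\tau+a\}-\min\{s,d+a\}\big].
\end{multline*}
\end{lemma}

\begin{proof}
Let $\beta(z)=\PP(X>z)$, let $\theta(z)$ be the indicator of $z<\tau$, and let $\eta(z)=g'(s-z)$, which exists and lies in $[0,1]$ almost everywhere. Since $g(s-\xi)=g(0)+\int_\xi^s\eta$, Fubini's theorem shows that the left side equals
\[
\int_0^s\big[\beta\theta+(1-\beta)\eta-(1-q)-q\eta\big]\,dz.
\]
Next, $s-\min\{s,d+a\}$ is the length of $\{z\in[0,s):d\le z<s-a\}$, and likewise with $\tau$ in place of $d$. By independence, the right side equals $\int_0^s\pi\,(q-1+\theta)\,dz$. It thus suffices to show that
\[
\beta\theta+(1-\beta-q)\eta-(1-q)\le\pi\,(q-1+\theta)\qquad\text{for all }(\theta,\eta)\in[0,1]^2.
\]
Both sides are affine in $(\theta,\eta)$, so we check the four corners. At $(0,0)$ the inequality reads $(1-q)(1-\pi)\ge0$, and at $(1,1)$ it reads $q\pi\ge0$. At $(0,1)$ and $(1,0)$ it is the lower and the upper bound in \eqref{eq:sandwich}, respectively.
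\end{proof}

Let $\omega_1,\dots,\omega_{n-1}$ be uniform random variables, independent of each other and of $(e,b)$. Consider a random rule that awards $\varphi_i(s_i)$ to each $i$, where $\varphi_n(s)=s$ and, for $i<n$, $\varphi_i(s)\in[0,s]$ is a measurable function of $(s,e_{U(i)},\omega_i)$. Write $\PP_i$ and $\E_i$ for a fixed regular version of conditional probability and expectation given $e_{U(i)}$, under which $b$, $\omega$ and $e$ remain independent and $b$ and $\omega$ keep their distributions. We call the rule \emph{admissible} if, for each $i<n$:
\begin{itemize}
\item[(A1)] $\varphi_i(s)$ and $s-\varphi_i(s)$ are always nondecreasing in $s$;
\item[(A2)] for all $p>0$ and $s\ge0$, condition \eqref{eq:sandwich} holds under $\PP_i$ with $X=\varphi_i(s)$, $d=d_i(p)$ and $a=a_i(p)$.
\end{itemize}
Note that $d_i(p)$ and $a_i(p)$ are independent under $\PP_i$.

\begin{lemma}\label{lem:hybrid}
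If a random rule is admissible, then $\Delta(t)\ge0$ for every profile $t$ of types.
\end{lemma}

\begin{proof}
Fix $t$ and $p>0$. Let $\tau_k$ be the demand of $t_k$ at $p$, and write $d=d(p)$ and $a_i=a_i(p)$. For each $i\in\{1,\dots,n+1\}$, define \emph{process $i$} as follows, from upstream to downstream.
\begin{itemize}
\item Each agent $k<i$ behaves as in the greedy allocation and scores $\min\{s_k,d_k\}$.
\item Each agent $k\ge i$ retains $\varphi_k(s_k)$ and scores $\min\{\varphi_k(s_k),\tau_k\}$.
\end{itemize}
Let $Z_i$ be the total score of process $i$. Then $Z_1=\sum_k\min\{R_k(e),\tau_k\}$ and, by Lemma~\ref{lem:levels}(a), $Z_{n+1}=f(e,d)$. We claim that, for each $i\in N$,
\begin{equation}\label{eq:step}
\E[Z_i-Z_{i+1}]\le\E\big[f(e,\tau_i,d_{-i})-f(e,d)\big].
\end{equation}
For $i=n$, both sides equal $\E[\min\{\hat s_n,\tau_n\}-\min\{\hat s_n,d_n\}]$.

Let $i<n$, and condition on $(e,b_{-i},\omega_{-i})$. The flows and scores of the agents outside $D(i)$ are then fixed, and they are the same in processes $i$ and $i+1$. All agents strictly upstream of $i$ have lower indices, so the flow available to $i$ is $\hat s_i$ in both processes. All agents $k$ strictly downstream of $i$ have higher indices, so they use the fixed functions $\varphi_k$ in both. Their total score is thus the same function $g(y)$ of the release $y$ of agent $i$. By (A1), raising $y$ by $\varepsilon$ raises their awards by nonnegative amounts that add up to $\varepsilon$. Hence $g$ is nondecreasing and $1$-Lipschitz, and
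\[
Z_i-Z_{i+1}=\min\{\varphi_i(\hat s_i),\tau_i\}+g\big(\hat s_i-\varphi_i(\hat s_i)\big)-\min\{\hat s_i,d_i\}-g\big((\hat s_i-d_i)^+\big).
\]
Under this conditioning, only $\varphi_i$ and $d_i$ are random, and they have the same distributions as under $\PP_i$. Apply Lemma~\ref{lem:exchange} under $\PP_i$, treating the number $\hat s_i$ and the function $g$ as constants. By (A2), we get
\[
\E[Z_i-Z_{i+1}\mid e,b_{-i},\omega_{-i}]\le\chi_i(\hat s_i),
\]
where $\chi_i(s)=\E_i[\min\{s,\tau_i+a_i\}-\min\{s,d_i+a_i\}]$.

Given $e_{U(i)}$, the flow $\hat s_i$ is a function of the types strictly upstream of $i$, so it is independent of $(d_i,a_i)$. Therefore
\[
\E[\chi_i(\hat s_i)]=\E\big[\min\{\hat s_i,\tau_i+a_i\}-\min\{\hat s_i,d_i+a_i\}\big].
\]
By Lemma~\ref{lem:levels}(b), this is the right side of \eqref{eq:step}, which proves the claim.

Summing \eqref{eq:step} over $i$ gives
\[
\sum_i\E[\min\{R_i(e),\tau_i\}]+(n-1)\,\E[f(e,d)]\le\sum_i\E[f(e,\tau_i,d_{-i})].
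\]
All terms are nonnegative. Integrating over $p$, and using \eqref{eq:layer} and Lemma~\ref{lem:levels}(a), we obtain $\sum_iu_i(t_i)+(n-1)\overline W\le\sum_iw_i(t_i)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:linear}}

\begin{proof}
Let $M_i$ be the highest value strictly downstream of $i$. The event $\{v_i>M_i\}$ contains $\{v_i>p\ge M_i\}$ and is disjoint from $\{v_i\le p<M_i\}$. So the portions in \eqref{eq:record} satisfy \eqref{eq:interval}.

Let $\alpha$ satisfy \eqref{eq:interval}, which holds trivially for $p>1$ too, and fix $e$. Consider the random rule $R$ in which, independently for each $i<n$, $\varphi_i$ is the identity with probability $\alpha_i$ and zero otherwise. It satisfies (A1). The demand $d_i(p)$ is infinite if $v_i>p$ and zero otherwise. Likewise, $a_i(p)$ is infinite if $M_i>p$ and zero otherwise. For $0\le z<s$, we thus have $q(z)=F_i(p)$, $\pi(z)=G_i(p)$ and $\PP(\varphi_i(s)>z)=\alpha_i$, so (A2) is \eqref{eq:interval}. By Lemma~\ref{lem:hybrid}, the slack of $R$ is nonnegative.

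As $\varphi_i$ is independent of the flow available to $i$, induction on $i$ gives $\E[R(e)]=R^\alpha(e)$. Hence $R$ and $R^\alpha$ have the same slack at each profile of linear types. Lemma~\ref{lem:slack} concludes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:concave}}

\begin{proof}
Inflows and types lie in Polish spaces. So we can write the fictitious pair $(e^i,b^i)$ as a measurable function of $(e_{U(i)},\omega_i)$ with the same distribution as $(e,b)$ under $\PP_i$. Let $\varphi_i(s)=\psi_i(s;e^i,b^i)$, which is measurable as the smallest maximizer of a jointly continuous function. For fixed $\omega$, induction on $i$ shows that the award of $i$ depends only on $e_{U(i)}$. Thus, each realization is upstream invariant.

Lemma~\ref{lem:levels}(c) gives (A1). Under $\PP_i$, the two events in Lemma~\ref{lem:levels}(d) have probabilities $(1-q(z))\pi(z)$ and $q(z)(1-\pi(z))$, and $\varphi_i(s)$ is distributed as $\psi_i(s;e,b)$. This gives (A2). By Lemmas~\ref{lem:hybrid} and~\ref{lem:slack}, the rule permits efficient trade.

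(i) The function $\psi_i$ involves only $b_i$ and the inflows and types outside $U(i)$. With independent inflows, their conditional distribution is the unconditional one. So $\varphi_i$ can be taken to depend on $\omega_i$ alone, and each realization is a sequential rule.

(ii) On a line, the distribution of $\varphi_k$ depends only on those of $b_k,\dots,b_n$ and $e_{k+1},\dots,e_n$. Hence $\varphi_i,\dots,\varphi_n$ form the resampling rule of the river $\{i,\dots,n\}$ with inflows $(s,e_{i+1},\dots,e_n)$. The first part of the theorem applies to that river.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:free}}

\begin{proof}
On the linear domain, $W(e,v)=\sum_je_j\max_{k\in D(j)}v_k$. As $R^\alpha$ is also linear in $e$, so is its slack. By Lemma~\ref{lem:slack}, only the profiles $\one_j$ need to be considered.

We first compute the slack at $\one_j$ for arbitrary distributions and an arbitrary allocation $r$ of rights. We have $\overline W=\int_0^1(1-\prod_{k\in D(j)}F_k(p))\,dp$. Each $i\notin D(j)$ has $w_i=\overline W$ and $u_i=0$. Each $i\in D(j)$ has
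\[
w_i(t_i)=1-\int_{t_i}^1\prod_{k\in D(j)\setminus\{i\}}F_k(p)\,dp,\qquad u_i(t_i)=r_it_i.
\]
With $S_p=\{i\in D(j):t_i\le p\}$, and since $r(D(j))=1$, it follows that
\begin{equation}\label{eq:formula}
\Delta(t)=\int_0^1\Big[r(S_p)-\sum_{i\in S_p}\ \prod_{k\in D(j)\setminus\{i\}}F_k(p)+(m_j-1)\prod_{k\in D(j)}F_k(p)\Big]dp.
\end{equation}

Now let all distributions equal $F$, and let $r=R^\alpha(\one_j)$ and $m=m_j$. If $m=1$, the slack is zero and \eqref{eq:core} holds. If $m\ge2$, the integrand is $r(S_p)-h_{|S_p|}(F(p))$, where
\[
h_k(q)=kq^{m-1}-(m-1)q^m.
\]
As $h_k'(q)=(m-1)q^{m-2}(k-mq)$, the maximum of $h_k$ on $[0,1]$ is $h_k(k/m)=(k/m)^m$. So \eqref{eq:core} makes the integrand nonnegative, and the rule is robust.

Conversely, suppose that \eqref{eq:core} fails for $j$ and a set $S$ of size $k$. Let $t_i=0$ on $S$ and $t_i=1$ elsewhere. Take distributions $F$ with positive densities that converge pointwise to $k/m$ on $(0,1)$. Then $\Delta(t)$ converges to $r(S)-(k/m)^m<0$, so the rule is not robust.
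\end{proof}

\subsection*{Proof of Theorem \ref{thm:window}}

\begin{proof}
Let $\delta=1-\gamma$. If $m_j=m\ge2$, the shares of $\one_j$ along $D(j)$ are
\[
\gamma,\ \gamma\delta,\ \dots,\ \gamma\delta^{m-2},\ \delta^{m-1}.
\]
Condition \eqref{eq:core} with $m_j=2$ and $S=\{j\}$ gives $\gamma\ge\frac14$. With $m_j=L$ and $S=D(j)\setminus\{j\}$, it gives $\delta\ge(1-1/L)^L$. So both bounds are necessary.

Conversely, assume both bounds. Let $2\le m\le L$ and $c=(1-1/m)^m$. The sequence $(1-1/m)^m$ increases to $\exp(-1)$, so $c\le\delta\le\frac34$ and $c<\frac7{16}$. Condition \eqref{eq:core} is trivial for $S=\emptyset$ and $S=D(j)$. Let $S$ have size $k\in\{1,\dots,m-1\}$, and let $\ell=m-k$. By Bernoulli's inequality,
\[
c^\ell\ge(1-\ell/m)^m=(k/m)^m.
\]
Note that the shares other than that of the mouth decrease along the path. We distinguish three cases.
\begin{itemize}
\item[(i)] $S$ contains the mouth. Then it holds at least as much as the last $k$ agents, namely $\delta^\ell\ge c^\ell$.
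\item[(ii)] $S$ does not contain the mouth, and $k\ge2$ or $\delta\le\frac12$. Then it holds at least as much as the last $k$ agents before the mouth, namely $\delta^{\ell-1}(1-\delta^k)$. As $1-\delta^k\ge\frac7{16}>c$, this is at least $c^\ell$.
\item[(iii)] $S$ does not contain the mouth, $k=1$ and $\delta>\frac12$. Then it holds at least $\gamma\delta^{m-2}\ge2^{-m}\ge m^{-m}$.
\end{itemize}
Thus \eqref{eq:core} holds, and $R^\gamma$ is robust by Theorem~\ref{thm:free}. The last statement follows by letting $L$ grow.
\end{proof}

\subsection*{Proof of Proposition \ref{prop}}

\begin{proof}
By Lemma~\ref{lem:slack}, it suffices in each case to exhibit a negative slack.

(a) Comparing $(0,0,0)$ with $(1,0,0)$, downstream impartiality forces the rights $r$ at the latter profile to satisfy $r_2=r_3$. So $r_3\le\frac12$. At $t=(1,1,0)$, formula \eqref{eq:formula} gives
\[
\Delta(t)\le\frac12-\int_0^1F_1F_2\,(1-2F_3)\,dp.
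\]
This is negative when $v_1$ and $v_2$ are sufficiently concentrated near $0$, and $v_3$ near $1$.

(b) Let $r$ be the allocation of rights, and let $t_i(x)=K\min\{x,r_i\}$. Then
\[
w_1(t_1)-u_1(t_1)=\E\Big[\max_{0\le x\le1}\big\{b_2(1-x)-K(r_1-x)^+\big\}\Big].
\]
As $K\to\infty$, this converges to $\E[b_2(r_2)]$, by continuity of $b_2$ and dominated convergence. The same argument applies to agent 2. So $\Delta(t)$ converges to $\E[b_1(r_1)+b_2(r_2)]-\overline W$. This is negative, because $r$ is inefficient on a nonempty open set of type profiles.

(c) First let $b_1(x)=x$ and $b_2(x)=2\min\{x,1\}$ with certainty. By upstream invariance, the expected award $\rho$ of agent 1 is the same at both profiles. At $(1,0)$, take $t_1(x)=2x$ and $t_2(x)=x$. The slack is
\[
(2-2\rho)+\big(1-(1-\rho)\big)-2=-\rho.
\]
At $(1,1)$, take $t_1=0$ and $t_2(x)=x$. The slack is
\[
2+\big(2-(2-\rho)\big)-3=\rho-1.
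\]
The two slacks add up to $-1$. Now mix each agent's distribution, with weight $\varepsilon$, with one that has full support and a finite mean of $b_i(1)$. The sum of the two slacks does not depend on the rule, and it is continuous in $\varepsilon$. So it remains negative for small $\varepsilon>0$.

(d) Let one source feed $19$ parallel agents, each of which releases its water to the mouth. Lemma~\ref{lem:slack} and formula \eqref{eq:formula} hold with the same proofs, where $D(j)$ is now the set of agents that water entering at $j$ can reach. Let the source have value $0$ and the mouth value $\frac12$. Let each parallel agent have value $1$ with probability $0.1$, and $0$ otherwise.

Given a geometric rule, let $j$ be a parallel agent with the largest portion. At $\one_j$, let $t_j=\frac12$ and let the mouth have type $0$. The integrand in \eqref{eq:formula} is $0.1-\alpha_j$ for $p<\frac12$, and zero for $p>\frac12$. So the slack is $\frac12(0.1-\alpha_j)$.

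With a unit inflow at the source, the parallel agents together hold at most $\alpha_j$. Give them type $\frac12$, and give the other two agents type $1$. The integrand is zero for $p<\frac12$. For $\frac12<p<1$, it is at most
\[
\alpha_j-19\,(0.9)^{18}+20\,(0.9)^{19}=\alpha_j-(0.9)^{18}<\alpha_j-0.15.
\]
The two slacks add up to less than $-0.025$, whatever the rule. Formula \eqref{eq:formula} is continuous in the distribution functions for the $L^1$ norm, uniformly in $r$ and $t$. So the sum remains negative, for all geometric rules, at some nearby distributions with positive densities.
\end{proof}

\end{document}
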